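# One Pass Suffices: A Short Proof of the $\epsilon^{-2}$ Sample Complexity of Value-Based Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that $O\big(\frac{\log(\mathcal N(\mathcal Q)/\delta)}{(1-\gamma)^4\epsilon^2}\big)$ expert samples suffice for offline imitation learning under $Q^\pi$-realizability, with no convexity assumption on $\mathcal Q$. This is the main guarantee of the ILeNA paper (Anonymous, 2026). The learner, a variant of that of Joshi et al. (2025), reads each sample once and acts greedily for a weighted sum of action-value functions. The analysis multiplies each weight by a mean-one martingale and uses $(1+x)(1-x)=1-x^2$. It needs no regret bound, saddle point or policy cover, and no tail bound beyond Markov's inequality. Changing the learner is necessary: a one-state example shows that the guarantee is false for the particular actor and critic named in the ILeNA theorem.

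---

In offline imitation learning, the learner receives state-action pairs from an expert and must return a policy of nearly the same value. It sees no rewards and cannot interact with the environment. Behavior cloning solves this problem when the expert lies in a small known policy class (Foster et al., 2024). Moulin et al. (2025) showed that one can restrict the action-value functions instead and leave the expert arbitrary. We use the two forms of this restriction considered by Anonymous (2026).

**Assumption 0.1** ($Q^\pi$-realizability). *The learner knows a class $\mathcal Q\subset\mathbb R^{\mathcal S\times\mathcal A}$ that contains $Q^\pi$ for every memoryless policy $\pi$.*

Anonymous (2026) also require $\|Q\|_\infty\le\frac1{1-\gamma}$ on $\mathcal Q$, which we will not need.

**Assumption 0.2** (Linear $Q^\pi$-realizability). *Assumption 0.1 holds with $\mathcal Q=\{\langle\phi(\cdot,\cdot),\theta\rangle:\|\theta\|_2\le B_\theta\}$, where the features $\phi(s,a)\in\mathbb R^d$ have Euclidean norm at most $B_\phi$.*

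For general classes, Moulin et al. (2025) obtain a sample complexity of order $\epsilon^{-4}$. Anonymous (2026, Theorem 4.4) state the order $\epsilon^{-2}$. Their argument passes through a repeated game, a duality gap, a critic with few switches, a delayed and regularized actor, and uniform convergence over the actor's policies.

> **Main Question.** Does the $\epsilon^{-2}$ guarantee have a direct and elementary proof?

**Our Contribution:** We prove the guarantee from first principles in Proposition 2.1, Lemma 4.1 and Theorem 4.2. The data model, the objective and the form of the output are those of Anonymous (2026). The sample size, covering scale, confidence and number of rounds are all at least as good, including constants (Remark 4.3).

One part of their statement is not retained. Their theorem attributes the guarantee to Lazy Hedge playing against a regularized delayed best response, and **for that pair of players it is false** (Proposition B.2). We therefore prove the full sample complexity guarantee with a different pair.

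The design of our learner and the idea of Lemma 4.1 come from the contextual-bandit work of Joshi et al. (2025). Adapting their regret bound and online-to-batch conversion is the shortest other route to the theorem that we know. Proposition 2.1 replaces both of those steps by one chain of inequalities. Appendix A gives the comparison and further credits.

## 1 Notation and Problem Setting

Let $(\mathcal S,\mathcal A,P,r,\gamma,\rho_0)$ be an MDP with finite state and action spaces, rewards in $[0,1]$, discount $\gamma\in[0,1)$ and initial distribution $\rho_0$. For a memoryless policy $\pi$ and a function $Q$, write $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$. The discounted value functions of $\pi$ take values in $[0,\frac1{1-\gamma}]$ and satisfy

$$V^\pi(s)=Q^\pi(s,\pi),\qquad Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s').$$

Put $V^\pi(\rho_0)=\sum_s\rho_0(s)V^\pi(s)$. The occupancy measure of $\pi$ is $\mu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a)$.

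**Imitation Learning.** The data are independent draws $(S_1,A_1),\dots,(S_\tau,A_\tau)$ from $\mu_{\pi^E}$, where $\pi^E$ is the expert. The learner knows none of $P$, $r$ and $\pi^E$. It seeks a policy $\bar\pi$ with $V^{\pi^E}(\rho_0)-V^{\bar\pi}(\rho_0)\le\epsilon$. We assume $0<\epsilon\le\frac1{1-\gamma}$, since every policy succeeds for larger $\epsilon$.

**Notations.** $\mathcal N_\infty(\mathcal Q,\alpha)$ is the smallest size of an $\alpha$-cover of $\mathcal Q$ in the supremum norm. Logarithms are natural.

### 1.1 The Loss Function

As in Moulin et al. (2025), define

$$\mathcal L(\pi,Q)=\mathbb E_{(S,A)\sim\mu_{\pi^E}}\big[Q(S,A)-Q(S,\pi)\big].$$

This loss is affine in $\pi$, and $|\mathcal L(\pi,Q)-\mathcal L(\pi,Q')|\le2\|Q-Q'\|_\infty$. The dynamics enter only through the performance-difference identity (Kakade & Langford, 2002), whose telescoping proof is recalled in Lemma B.1:

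$$V^{\pi^E}(\rho_0)-V^\pi(\rho_0)=\frac{\mathcal L(\pi,Q^\pi)}{1-\gamma}.\tag{1}$$

## 2 Towards the $\epsilon^{-2}$ Sample Complexity

By (1), it is enough to find one policy whose loss is small against every function in a finite cover of $\mathcal Q$.

### 2.1 A Game with One Sample per Round

Fix $\eta\in(0,1)$ and a set $\mathcal C$ of $M$ functions $\mathcal S\times\mathcal A\to[0,\frac1{1-\gamma}]$. In round $n=1,\dots,\tau$, the actor chooses a policy $\pi_n$ as a function of the first $n-1$ samples. The critic then reads sample $n$ and computes, for each $Q\in\mathcal C$, a score and a weight:

$$X_n(Q)=\eta(1-\gamma)\big[Q(S_n,A_n)-Q(S_n,\pi_n)\big],\qquad w_n(Q)=\prod_{i=1}^n\big(1+X_i(Q)\big).\tag{2}$$

Here $w_0(Q)=1$. Since $|X_n(Q)|\le\eta<1$, all weights are positive. The weight of $Q$ grows when $Q$ rates the expert's action above the actor's.

### 2.2 From Small Weights to the Imitating Policy

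Let $\bar\pi(\cdot|s)=\frac1\tau\sum_{n=1}^\tau\pi_n(\cdot|s)$ be the state-wise mixture of the actor's policies.

**Proposition 2.1** (Core Proposition). *Let $\delta\in(0,1)$ and $\tau\ge\eta^{-2}\log(M^2/\delta)$. Suppose the actor ensures $\max_{Q\in\mathcal C}w_\tau(Q)\le M$ on every data set. Then, with probability at least $1-\delta$,*

$$\mathcal L(\bar\pi,Q)\le\frac{2\eta}{1-\gamma}\qquad\text{for all }Q\in\mathcal C.$$

*Proof.* Given the first $n-1$ samples, the mean of $X_n(Q)$ is $m_n(Q)=\eta(1-\gamma)\mathcal L(\pi_n,Q)\in[-\eta,\eta]$. Each factor of

$$Z(Q)=\prod_{n=1}^\tau\frac{1-X_n(Q)}{1-m_n(Q)}$$

is therefore positive with conditional mean one, so $\mathbb E Z(Q)=1$. By Markov's inequality, $\sum_{Q\in\mathcal C}Z(Q)\le M/\delta$ with probability at least $1-\delta$.

On this event, take any $Q\in\mathcal C$ and drop it from the notation. Put $\bar m=\frac1\tau\sum_n m_n=\eta(1-\gamma)\mathcal L(\bar\pi,Q)$. Using the AM–GM inequality in the last step,

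$$(1-\eta^2)^\tau\;\le\;\prod_{n=1}^\tau(1+X_n)(1-X_n)\;=\;w_\tau\,Z\,\prod_{n=1}^\tau(1-m_n)\;\le\;\frac{M^2}{\delta}\,(1-\bar m)^\tau.\tag{3}$$

The condition on $\tau$ gives $(\delta/M^2)^{1/\tau}\ge e^{-\eta^2}\ge1-\eta^2$. Taking $\tau$-th roots in (3) yields $1-\bar m\ge(1-\eta^2)^2\ge1-2\eta^2$. Thus $\bar m\le2\eta^2$, which is the claim. $\square$

## 3 Algorithm

The actor keeps the weights small by acting greedily for the weighted sum of the functions in $\mathcal C$. Ties are broken by a fixed ordering of the actions.

> **Algorithm 1: One-pass weighted greedy imitation**
>
> **Input:** $(S_n,A_n)_{n=1}^\tau$, $\mathcal C$, $\eta$. Set $w_0\equiv1$.
>
> **For** $n=1,\dots,\tau$:
> 1. Let $\pi_n$ play, in each state $s$, an action maximizing $\sum_{Q\in\mathcal C}w_{n-1}(Q)\,Q(s,a)$.
> 2. Set $w_n(Q)=w_{n-1}(Q)\,(1+X_n(Q))$ for every $Q\in\mathcal C$, with $X_n$ as in (2).
>
> **Result:** $\bar\pi(\cdot|s)=\frac1\tau\sum_{n=1}^\tau\pi_n(\cdot|s)$.

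The vector $w_{n-1}$ represents $\pi_n$. During training, $\pi_n$ is evaluated only at $S_n$.

## 4 Analysis

### 4.1 General $Q^\pi$-Realizability

**Lemma 4.1.** *On every data set, Algorithm 1 satisfies $\max_{Q\in\mathcal C}w_\tau(Q)\le M$.*

*Proof.* The weights are positive and initially sum to $M$. In round $n$ their sum changes by

$$\eta(1-\gamma)\Big[\sum_{Q}w_{n-1}(Q)\,Q(S_n,A_n)-\max_{a}\sum_Qw_{n-1}(Q)\,Q(S_n,a)\Big]\le0.\qquad\square$$

**Theorem 4.2.** *Suppose Assumption 0.1 holds. Let $\delta\in(0,1)$, $\alpha=\frac{(1-\gamma)\epsilon}4$ and $\eta=\frac{(1-\gamma)^2\epsilon}4$. Let $\mathcal C$ be a smallest $\alpha$-cover of $\mathcal Q$, with values clipped to $[0,\frac1{1-\gamma}]$. If*

$$\tau\;\ge\;\frac{16\,\log\big(\mathcal N_\infty(\mathcal Q,\alpha)^2/\delta\big)}{(1-\gamma)^4\epsilon^2},\tag{4}$$

*then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*

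$$V^{\pi^E}(\rho_0)-V^{\bar\pi}(\rho_0)\le\epsilon.$$

*Proof.* We have $\eta\le\frac14$ and $M\le\mathcal N_\infty(\mathcal Q,\alpha)$, so Proposition 2.1 applies by (4) and Lemma 4.1. The function $Q^{\bar\pi}$ lies in $\mathcal Q$ and takes values in $[0,\frac1{1-\gamma}]$. Hence some $Q\in\mathcal C$ is within $\alpha$ of it, even after clipping. This $Q$ depends on the data, but the event of Proposition 2.1 covers all of $\mathcal C$. On that event, (1) gives

$$V^{\pi^E}(\rho_0)-V^{\bar\pi}(\rho_0)\le\frac{\mathcal L(\bar\pi,Q)+2\alpha}{1-\gamma}\le\frac{2\eta}{(1-\gamma)^2}+\frac{2\alpha}{1-\gamma}=\epsilon.\qquad\square$$

**Remark 4.3** (Comparison of parameters). The explicit form of the ILeNA theorem (Anonymous, 2026, Theorem B.6) has confidence $1-2\delta$ and asks for

$$\frac{48\log(2\mathcal N_\infty(\mathcal Q,\epsilon_\tau)/\delta)}{(1-\gamma)^4\epsilon^2}\ \text{ samples}\qquad\text{and}\qquad\frac{192^3\log(\mathcal N_\infty(\mathcal Q,\epsilon_N)/\delta)}{(1-\gamma)^9\epsilon^3}\ \text{ rounds},$$

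where $\epsilon_\tau=\frac{(1-\gamma)^4\epsilon^2}{2304|\mathcal A|}$ and $\epsilon_N=\frac{(1-\gamma)^2\epsilon}{48}$. Both scales are smaller than $\alpha$, so both quantities exceed the right side of (4). Algorithm 1 uses one round per sample and may discard surplus samples. It therefore meets both budgets. Moreover, our covering scale does not depend on $|\mathcal A|$.

### 4.2 Linear $Q^\pi$-Realizability

**Corollary 4.4.** *Under Assumption 0.2, the conclusion of Theorem 4.2 holds whenever*

$$\tau\ge\frac{16}{(1-\gamma)^4\epsilon^2}\Big[2d\log\Big(1+\frac{8B_\theta B_\phi}{(1-\gamma)\epsilon}\Big)+\log\frac1\delta\Big].$$

*Proof.* A Euclidean ball of radius $B_\theta$ in $\mathbb R^d$ has a $u$-cover of size at most $(1+2B_\theta/u)^d$ (Vershynin, 2018, Corollary 4.2.13). For $u=\alpha/B_\phi$, Cauchy–Schwarz turns it into an $\alpha$-cover of $\mathcal Q$. Substitute this bound in (4). $\square$

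## 5 Discussion

**Why non-convexity costs nothing.** The actor responds to points of the convex hull of $\mathcal C$. Anonymous (2026) avoid this hull because its covering number can be large. We never cover it: $\pi_n$ is fixed before sample $n$ is read, so its score is conditionally unbiased however complicated $\pi_n$ is. Proposition B.2 shows that avoiding the hull can exclude the only action that is good under every candidate $Q$.

**Computation.** Given the cover, training takes $O(\tau|\mathcal A|M)$ operations. Like Lazy Hedge, it enumerates the cover. Corollary 4.4 thus recovers the sample complexity for linear classes, but not the polynomial running time of the specialized linear algorithms of Moulin et al. (2025) and Anonymous (2026). Our counterexample does not concern those algorithms.

## A Related Work

The reduction from imitation to minimizing $\sup_Q\mathcal L(\pi,Q)$ under $Q^\pi$-realizability is taken from Moulin et al. (2025). Both they and Anonymous (2026) reuse the whole data set in every round, and control the resulting dependence by covering the actor's policies. Viano et al. (2026) study the weaker assumption that only $Q^{\pi^E}$ is realizable, and show that efficient learning then requires interaction.

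The closest work is Joshi et al. (2025), which treats contextual bandits with a finite reward class. Their learner makes one pass, acts greedily for a weighted sum of rewards, and keeps the total weight from increasing. Algorithm 1 and Lemma 4.1 follow this design. Multiplicative weights over rewards, played against a best-responding policy, go back to Syed & Schapire (2007).

Chakraborty & Ma (2026) point out that the analysis of Joshi et al. holds simultaneously over the reward class. They also show that the order $\epsilon^{-2}$ is necessary for arbitrary experts, already in bandits. Applying the simultaneous bound to a rescaled cover of $\mathcal Q$ and using (1) would give the rate of Theorem 4.2. We have not seen this consequence stated, but we include it in Table 1 as the strongest point of comparison. The analysis of Joshi et al. also gives faster rates for near-optimal demonstrators, which we do not pursue.

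| Route | Steps beyond identity (1) and a cover of $\mathcal Q$ |
|---|---|
| Anonymous (2026) | Regret decomposition, two regret bounds, two saddle-point lemmas, Lipschitz projection, policy cover, uniform Hoeffding bound (see Appendix B.2 for the failing step) |
| Adapting Joshi et al. (2025) | Monotone total weight, a regret bound derived from it, online-to-batch conversion with a martingale concentration inequality |
| This paper | Monotone total weight, Markov's inequality, display (3) |

*Table 1: Ingredients of the three routes to the $\epsilon^{-2}$ rate.*

The linear update $w\mapsto w(1+x)$ is the Prod rule of Cesa-Bianchi et al. (2007), applied to excess losses as in Gaillard et al. (2014). Applying Markov's inequality to a product of mean-one factors is standard in concentration by betting (Waudby-Smith & Ramdas, 2020; Orabona & Jun, 2021). Averaging the means by AM–GM appears in Hoeffding (1963). Our simplification is to pair the weight with its mirror-image product in (3), so that the empirical sum $\sum_nX_n$ never has to be bounded or compared with its mean.

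## B Omitted Proofs and Lemmas

### B.1 The Performance-Difference Identity

**Lemma B.1.** *Identity (1) holds for every memoryless policy $\pi$.*

*Proof.* Let $(s_t,a_t)_{t\ge0}$ be a trajectory of the expert. By the definition of $\mu_{\pi^E}$ and the Bellman equations for $\pi$,

$$\frac{\mathcal L(\pi,Q^\pi)}{1-\gamma}=\sum_{t\ge0}\gamma^t\,\mathbb E^{\pi^E}\big[r(s_t,a_t)+\gamma V^\pi(s_{t+1})-V^\pi(s_t)\big].$$

The rewards sum to $V^{\pi^E}(\rho_0)$. Since $V^\pi$ is bounded, the other terms telescope to $-V^\pi(\rho_0)$. $\square$

### B.2 Why the Players Must Be Changed

This subsection is not used in the proof of Theorem 4.2.

In Theorem 4.4 of Anonymous (2026), the critic draws $Q_1,\dots,Q_N$ from a smallest $\epsilon_N$-cover of $\mathcal Q$, where $\epsilon_N=(1-\gamma)^2\epsilon/48$. Starting from an arbitrary $Q_0$, the actor plays

$$\pi_n(\cdot|s)=\arg\max_{p\in\Delta_{\mathcal A}}\ \beta\langle p,Q_{n-1}(s,\cdot)\rangle-\tfrac12\|p\|_2^2,\qquad\beta=\frac{24}{(1-\gamma)^2\epsilon}=\frac1{2\epsilon_N}.\tag{5}$$

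The output is $\bar\pi=\frac1N\sum_{n=1}^N\pi_n$.

**Proposition B.2.** *Let $\gamma\in[0,1)$ and $0<\epsilon<\frac1{8(1-\gamma)}$. There are a class $\mathcal Q$ bounded by $\frac1{1-\gamma}$, two MDPs satisfying Assumption 0.1 with this class, and an expert, with the following property. For every $\tau\ge1$, every $N\ge2$ and every randomized rule by which the critic selects from the cover, in one of the two MDPs the actor (5) gives*

$$\mathbb P\Big(V^{\pi^E}(\rho_0)-V^{\bar\pi}(\rho_0)\ge\tfrac1{8(1-\gamma)}\Big)\ge\tfrac12.$$

*In particular, Theorem 4.4 of Anonymous (2026), as worded, fails for $\delta<\frac14$.*

*Proof.* Both MDPs have one state and actions $\{1,2,3\}$. Their reward vectors are

$$r_1=(1,0,\tfrac34),\qquad r_2=(0,1,\tfrac34).$$

The expert always plays action 3. In MDP $j$ we have $V^\pi=\langle r_j,\pi\rangle/(1-\gamma)$ and $Q^\pi=r_j+\gamma V^\pi\mathbf 1$. Both MDPs are therefore realized by

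$$\mathcal Q=\big\{r_j+c\mathbf 1:\ j\in\{1,2\},\ 0\le c\le\tfrac\gamma{1-\gamma}\big\},$$

which is bounded by $\frac1{1-\gamma}$.

Every element $q$ of a smallest cover lies within $\epsilon_N$ of some $r_j+c\mathbf 1\in\mathcal Q$, since otherwise it could be removed. As $\epsilon_N<\frac1{16}$,

$$q(j)-q(3)\ge\tfrac14-2\epsilon_N>2\epsilon_N=1/\beta.$$

Suppose $Q_{n-1}=q$ and $p(3)>0$. Moving mass from action 3 to action $j$ increases the objective in (5) at rate $\beta(q(j)-q(3))-p(j)+p(3)>0$. Hence $\pi_n(3)=0$ for all $n\ge2$, and $\bar\pi(3)\le\frac1N\le\frac12$. It follows that

$$\langle r_1,\bar\pi\rangle+\langle r_2,\bar\pi\rangle=1+\tfrac12\bar\pi(3)\le\tfrac54,$$

so on every run one of the two inner products is at most $\frac58$.

The learner's input is identical in the two MDPs, and so is the law of $\bar\pi$. Thus, for some fixed $j$, we have $\langle r_j,\bar\pi\rangle\le\frac58$ with probability at least $\frac12$. The expert earns $\frac34$ per step, which gives the stated gap. $\square$

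**Remark B.3** (The failing step). Lemma B.10 of Anonymous (2026) applies a regret bound for randomized Hedge to the sequence of buckets. That bound requires each loss vector to be chosen without seeing the critic's current draw. The loss assigned to a bucket, however, is that of its last round. When the bucket has at least two rounds, the actor has by then responded to the bucket's draw, so the bound does not apply.
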